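# Implementing distributed graph filters in a near-optimal number of rounds on every connected graph

Claude

*Autonomous unpublished manuscript*

*Abstract*—A linear graph filter can be run on a network as a product of directly implementable filters, each costing one round of communication between neighbors. We assume that each node holds one real number and that arithmetic is exact. For every connected undirected graph on $n$ nodes, we determine the least number of rounds that suffices for all filters, up to a factor polylogarithmic in $n$ and independent of the degrees. It is $1/h+n^2/\rho$. Here $h$ is the vertex expansion, and $\rho$ is the least value of $\sum|S||\partial S|$ over covers of the nodes by sets $S$ of size at most $n/2$, with $\partial S$ the set of outside neighbors. The lower bound holds for almost every filter. A randomized algorithm attains the upper bound with an expected polynomial number of arithmetic operations.

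## I. Introduction

A filter is easy to run on a network when each output depends only on a node and its neighbors. Other filters can be written as products of such local filters, at one round of communication per factor. Cheng [1] proved that $O(Dn^2)$ factors suffice on a connected graph with $n$ nodes and diameter $D$, and noted that this count is often far too large. How many rounds does a given network really need?

Earlier answers concern special topologies. Kutin, Moulton and Smithline [2] obtained depth $5n$ for invertible binary matrices on a path. Kar, Püschel and Moura [3] state that $n$ factors suffice for almost every complex matrix on a digraph with a Hamiltonian cycle. They ask when fewer factors suffice, whether the cycle is needed, and how to compute the factors. Mollaebrahim, Romero and Beferull-Lozano [4] treat the minimization of the number of factors heuristically, as a nonconvex program.

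*Contribution:* we give a formula for the number of rounds that is correct up to a polylogarithmic factor on every connected undirected graph, together with an algorithm that attains it. There are only two obstructions to fast filtering. One is the time needed to move signals across a cut. The other is the number of useful coefficients that the network can apply per round, which can be much smaller than its number of edges. The upper bound organizes an arbitrary graph into a memory hierarchy that keeps its dense parts supplied with data.

## II. Problem setup

Let $G=(\mathcal V,\mathcal E)$ be a connected undirected graph with $n\ge2$ nodes. A filter is a real $n\times n$ matrix.

*Definition 1 (Directly implementable filter [1]).* The set $\mathcal M_G$ consists of the filters whose off-diagonal entries vanish outside the edges of $G$. The set of products of $k$ members of $\mathcal M_G$ is $\mathcal M_G^{(k)}$. The *cost* of a filter $M$ is the least $k$ with $M\in\mathcal M_G^{(k)}$, and $K(G)$ is the largest cost of a filter.

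For $S\subseteq\mathcal V$, let $\partial S$ be the set of nodes outside $S$ with a neighbor in $S$, and write $\partial_ZS=Z\cap\partial S$. Call $S$ *admissible* if $1\le|S|\le n/2$.

*Definition 2 (Expansion and cover cost).* Put
$$h=\min_S\frac{|\partial S|}{|S|},\qquad \rho=\min_{S_1\cup\dots\cup S_r=\mathcal V}\ \sum_{i=1}^r|S_i|\,|\partial S_i|,$$
where all sets are admissible.

*Example 1.* A complete graph has $h=\Theta(1)$ and $\rho=\Theta(n^2)$. A star or a path has $1/h=\Theta(n)$ and $\rho=\Theta(n)$.

*Remark 1.* We always have $h\le2$ and $n\le\rho\le2|\mathcal E|$. The last bound comes from the cover by singletons.

Throughout, $\lambda=\lceil\log_2n\rceil$, and $\tilde O$ and $\tilde\Theta$ hide factors $\lambda^{O(1)}$. A graph is *$d$-connected* if it has more than $d$ nodes and stays connected after deleting fewer than $d$. We identify subgraphs with their node sets when convenient.

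## III. Main result

Counting coefficients gives $K(G)\ge n^2/(n+2|\mathcal E|)$. But a dense cluster behind a narrow boundary spends most of its coefficients recombining values that it already holds. In the long run, a set $S$ contributes only $O(|S||\partial S|)$ useful coefficients per round. It turns out that this loss and the cut bound are essentially the only limitations.

**Theorem 1 (Number of rounds).** *There is an absolute constant $c$ such that every connected undirected graph with $n\ge2$ nodes satisfies*
$$\max\Big\{\frac1h,\frac{n^2}{8\rho}\Big\}\le K(G)\le c(\log_2n)^c\Big(\frac1h+\frac{n^2}{\rho}\Big).$$
*The lower bound holds for the cost of Lebesgue-almost every filter.*

**Theorem 2 (Finding the factors).** *Given such a graph $G$ and any filter $M$, a randomized algorithm writes $M$ as a product of $\tilde O(K(G))$ directly implementable filters, using an expected $n^{O(1)}$ exact arithmetic operations.*

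### A. The lower bound

Let $M=M_k\cdots M_1$ with $M_t\in\mathcal M_G$. Fix an admissible $S$ and put $b=|\partial S|$. Inputs outside $S$ affect the outputs on $S$ only through the $kb$ values held by $\partial S$ at the starts of the rounds. So the submatrix $M[S,\mathcal V\setminus S]$ has rank at most $kb$. For almost every matrix its rank is $|S|$. Thus $\mathcal M_G^{(k)}$ has measure zero if $k<1/h$.

Assume now that $k\ge1/h$. Put
$$p_{t,u}=M_k\cdots M_{t+1}e_u,\qquad q_{t,v}=e_v^{\mathsf T}M_{t-1}\cdots M_1.$$
The image of the differential of the product map is spanned by the matrices $p_{t,u}q_{t,v}$ with $u,v$ equal or adjacent.

Consider the matrices with $u\in S$, in a window of at most $\tau=\lceil|S|/b\rceil\le k$ consecutive rounds. For $u\in S$, the vector $p_{t-1,u}$ is a combination of the $p_{t,u'}$ with $u'\in S\cup\partial S$. So the relevant vectors $p$ span at most $|S|+(\tau-1)b\le2|S|$ dimensions. Likewise the vectors $q_{t,v}$ with $v\in S\cup\partial S$ span at most $|S|+\tau b\le2\tau b$ dimensions.

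At most $2k/\tau$ windows are needed, so $S$ contributes at most $8k|S|b$ dimensions. Summing over an optimal cover bounds the rank of the differential by $8k\rho$ everywhere. By Sard's theorem, $\mathcal M_G^{(k)}$ has measure zero if $8k\rho<n^2$. □

### B. Reduction to one pair of sets

For bounded $n$ the upper bound follows from [1], so we assume from now on that $n$ is large. For disjoint $A,B\subseteq\mathcal V$, a *shear from $B$ to $A$* is a matrix $I+N$ with $N$ supported on rows $A$ and columns $B$.

Call $w:\mathcal V\to\mathbb R_{\ge0}$ *feasible* if
$$w(S)\le|S||\partial S|\quad\text{for all admissible }S.\tag{1}$$
Maximizing $w(\mathcal V)$ is dual to the fractional version of the cover problem defining $\rho$. Weighted set cover has integrality gap at most $1+\ln n$ [5], and $w\equiv1$ is feasible. So some feasible $w$ has total weight at least $\max\{n,\rho/(1+\ln n)\}$.

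**Proposition 1.** *Let $w$ be feasible, with $\omega=w(\mathcal V)\ge n$. There are disjoint sets $X,Y$ of equal size $s$, with $n/s=\tilde O(1)$, such that every shear from $X$ to $Y$ has cost $\tilde O(n^2/\omega)$.*

Subsections C–E prove this. We first deduce the upper bound, using the following lemma.

**Lemma 1 (Moving a set).** *If $|A|=|B|$, some permutation taking $A$ onto $B$ is a product of $O(\lambda^2/h)$ rounds of swaps along matchings.*

*Proof.* Give the nodes distinct $\lambda$-bit labels. A *phase* has $2\lambda$ rounds, one for each bit position and bit value. In that round a token may stay, or move along an edge from a node with this bit value to a node with the other value. Each directed edge is available in every phase.

Consider the time-expanded digraph of $P$ phases. It suffices to find $|A|$ node-disjoint paths from $A$ in the first layer to $B$ in the last. Indeed, tokens on the receiving side of a round must stay, so the moves form a matching into unoccupied nodes.

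If the paths do not exist, Menger's theorem gives a cut of size less than $|A|$. Let $F_p\subseteq\mathcal V$ be the set reachable at the end of phase $p$ while avoiding the cut. Let $r_p$ count the cut elements in later layers, and put $q_p=r_{p-1}-r_p$ and $g_p=|F_p|-r_p$. Then $g_0\ge1$.

Let $F'$ consist of the nodes of $F_{p-1}$ that are not cut during phase $p$. Then $|F'|\ge g_{p-1}+r_p$, and $F_p$ contains $F'$ and all but at most $q_p$ nodes of $\partial F'$. Hence
$$g_p\ge g_{p-1}+\max\{0,|\partial F'|-q_p\}.$$
If $|F_{p-1}|\le n/2$, then $|\partial F'|\ge h(g_{p-1}+r_p)$. According to whether $q_p$ is at most half of this lower bound, either
$$g_p\ge(1+h/2)g_{p-1}\quad\text{or}\quad1+r_{p-1}\ge(1+h/2)(1+r_p).$$
Both sequences are monotone and lie in $[1,n]$. So $|F_p|\le n/2$ for only $O(\lambda/h)$ values of $p$.

The same holds for the sets reachable backward from $B$. At each phase boundary the forward and backward sets are disjoint, so one has at most $n/2$ nodes. Therefore $P=O(\lambda/h)$. □

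*Proof of the upper bound in Theorem 1.* Transposition preserves cost, so Proposition 1 also covers shears from $Y$ to $X$. Let $A,B\subseteq X$ be disjoint. Any $N$ supported on $A\times B$ factors as $N_1N_2$, with supports $A\times Y$ and $Y\times B$, and
$$I+N=(I+N_1)(I+N_2)(I-N_1)(I-N_2).$$
The same works inside $Y$. Splitting into four pieces, every shear within $X\cup Y$ has cost $\tilde O(n^2/\omega)$.

For any disjoint $A,B$ of size at most $s$, Lemma 1 moves $A\cup B$ into $X\cup Y$ and back. An arbitrary shear is a product of at most $\lceil n/s\rceil^2$ shears between such sets. It therefore has cost $\tilde O(1/h+n^2/\omega)$.

Finally, Gaussian elimination writes any matrix as a product of two unit triangular matrices, a permutation matrix and a diagonal matrix. A unit triangular matrix is a product of at most $\lambda$ shears: split off its off-diagonal block, recurse on both halves, and note that a direct sum of shears is a shear. A permutation is a product of two involutions, and each involution is a product of three shears and a diagonal matrix. □

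### C. Four lemmas on graphs

We repeatedly use the following fact. If $H$ is $d$-connected, $S$ meets $H$, and $|H\cap\partial S|<d$, then
$$H\setminus\partial S\subseteq S.\tag{2}$$

**Lemma 2 (Base graphs).** *Suppose $\omega\ge\lambda^{16}n$. For some $d$ there are disjoint $d$-connected subgraphs $H$, called base graphs, with*
$$\sigma:=d\sum_H|H|\ge\frac{\omega}{400\lambda^2},$$
*such that every admissible $S$ with $|\partial S|\le d/2$ satisfies*
$$d\sum_{H:\,H\cap S\ne\emptyset}|H|\le8|S||\partial S|.\tag{3}$$

*Proof.* By (1), $w(v)\le\deg v$. Let each $v$ choose $\lfloor w(v)\rfloor$ incident edges, and call the resulting subgraph $G^*$. It has at least $\omega/4$ edges. An admissible $S$ touches at most $w(S)+|S||\partial S|\le2|S||\partial S|$ of them.

Let $V_i$ be the largest set inducing minimum degree at least $2^i$ in $G^*$. Deleting nodes of minimum degree one at a time shows that $G^*$ has at most $\sum_{i<\lambda}2^{i+1}|V_i|$ edges. So for some $\delta=2^i$ we have $\delta|V_i|\ge\omega/(8\lambda)$. Put $d=\lfloor\delta/(16\lambda)\rfloor$.

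Start with the single piece $G^*[V_i]$. Whenever a set $F$ of fewer than $d$ nodes separates a piece into nonempty sides $A,B$ with $|A|\le|B|$, replace the piece by $A$ and $B\cup F$. This loses at most $d|A|$ edges. A node is on the smaller side at most $\lambda$ times, so at most $\delta|V_i|/16$ edges are lost in all.

A node in a final piece of size at most $d$ has lost more than $\delta/2$ edges, so there are at most $|V_i|/4$ such nodes. The other final pieces are $d$-connected. Take them as base graphs; the bound on $\sigma$ follows.

By (2), a set $S$ as in the statement contains at least half of each base graph $H$ that it meets. It thus touches at least $d|H|/4$ edges of $H$, which gives (3). □

**Lemma 3 (Grouping).** *Let $2(\lambda+1)k\le d$. Any family of base graphs can be partitioned into groups, each with a set $Z\subseteq\mathcal V$ called its territory, so that:*

1. *$Z$ meets every member of its group, and $|\partial Z|\le\lambda k$.*
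2. *Every node lies in at most $\lambda+1$ territories.*
3. *Every $S\subseteq Z$ with $|\partial_ZS|<k$ meets all members of the group or none.*
4. *There are disjoint admissible sets, each with boundary smaller than $k$, whose union meets all members outside one possibly empty root group.*

*Proof.* We recurse, starting with $Z=\mathcal V$. At depth $i$ we have $|Z|\le n/2^i$ and $|\partial Z|\le ik$, and $Z$ meets the members assigned to it. Call $S\subseteq Z$ *light* if $|S|\le|Z|/2$ and $|\partial_ZS|<k$.

Build a list of light sets, calling a member *free* if it meets no listed set. Suppose some $S\subseteq Z$ with $|\partial_ZS|<k$ meets one free member and misses another. By (2), the latter has more than $k$ nodes in $Z$, so it meets $Z\setminus(S\cup\partial S)$. The smaller of this set and $S$ is light, and we add it to the list. When this process stops, the free members form the group of $Z$ and satisfy item 3.

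Next we make the listed sets disjoint. If $S$ and $S'$ intersect, put $S_1=S\setminus(S'\cup\partial S')$ and $S_1'=S'\setminus(S\cup\partial S)$. Counting each node's contribution gives
$$|\partial_ZS_1|+|\partial_ZS_1'|\le|\partial_ZS|+|\partial_ZS'|.$$
So one of the two, say $S_1$, is light. Replace $S$ by $S_1$. A member $H$ that meets $S$ and misses $S'$ still meets $S_1$, because $H\setminus(\partial S\cup\partial S')$ is nonempty and lies in $S$. The total size decreases, so this process ends.

Assign each nonfree member to a listed set that it meets, and recurse on those sets. The depth is at most $\lambda$, and territories of equal depth are disjoint. The first list gives item 4. □

In the next two lemmas, $\ell$ is an arbitrary assignment of nonnegative lengths to nodes.

**Lemma 4 (Connectors).** *Let $W\subseteq Z$ be nonempty, with every node of $W$ having at least $k$ neighbors in $W$. Suppose that $W\setminus F$ lies in one component of $G[Z\setminus F]$ whenever $|F|<k$. Then some connected $T\subseteq Z$ satisfies $W\subseteq T\cup\partial T$ and $\ell(T)=O(\lambda\ell(Z)/k)$.*

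*Proof.* Select each node of $W$ independently with probability $\min\{1,2\ln n/k\}$. With constant probability, the selected set $T$ dominates $W$ and has length $O(\lambda\ell(Z)/k)$. We now join its components.

Reset the lengths on $T$ to zero, and let $T_1,\dots,T_N$ be its components, with $N\ge2$. Let $a_i(u)$ be the least length of a path in $G[Z]$ from $T_i$ to $u$, not counting $u$. Put
$$r=\min_{u\in Z,\ |J|\ge2}\frac{\ell(u)+\sum_{i\in J}a_i(u)}{|J|}.$$
Every other component has distance at least $2r$ from $T_i$. For $0<x<r$, the set $\{u:a_i(u)\le x<a_i(u)+\ell(u)\}$ therefore avoids $T$ and separates $T_i$ from the other components. Each component meets $W$, so this set has at least $k$ nodes. Integrating over $x$ gives
$$kr\le\sum_{u\in Z}\min\{\ell(u),(r-a_i(u))^+\}.$$
For fixed $u$, the sum of these terms over $i$ is at most $\ell(u)$. This is immediate if at most one term is positive, and otherwise follows from the definition of $r$. Hence $r\le\ell(Z)/(kN)$.

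Add the minimizing node and paths to $T$. This adds length at most $|J|r$ and reduces the number of components by at least $|J|/2$. Repeating until $T$ is connected adds at most $2(1+\ln n)\ell(Z)/k$. □

**Lemma 5 (Stores).** *Let $Q\subseteq Z$ with $|Q|\ge k$. Suppose every $S\subseteq Z$ that meets $Q$ and has $|\partial_ZS|<k$ contains at least $km$ nodes. Then some $B\subseteq Z$ has $|B|\ge m$ and $\ell(B)\le4\ell(Z)/k$, and every component of $G[B]$ meets $Q$.*

*Proof.* We may assume $\ell(Z)=k$. Let $S_r$ consist of the nodes reachable from $Q$ in $G[Z]$ by a path of length at most $r$, counting both ends. A node $u$ lies in $\partial_ZS_r$ only for $r$ in an interval of length $\ell(u)$. So some $r\in[1,3]$ has $|\partial_ZS_r|\le k/2$. Some node of $Q$ has length at most $1$, so $S_r$ meets $Q$ and $|S_r|\ge km$.

List $S_r$ in preorder along a shortest-path forest rooted in $Q$. Among $k$ disjoint runs of $m$ consecutive nodes, one has length at most $1$. Add the root path of its first node, which has length at most $3$. The resulting set contains all ancestors of its nodes. □

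### D. Building the hierarchy

Put $R=20\lambda$, and choose powers of two $C\in[2\lambda,4\lambda)$ and $\Lambda\in[\lambda^6,2\lambda^6)$.

Take a maximal family of disjoint connected sets of exactly $R$ nodes, called *full blocks*. The components of the remaining graph are *residual blocks*. Each has fewer than $R$ nodes, and no two are adjacent.

Assume $\omega\ge\lambda^{16}n$ until the last paragraph of this subsection. Then Lemma 2 gives $\sigma\ge2\Lambda^2Cn$. Let $k_0$ be the largest power of two not exceeding $d/\Lambda$, and put
$$k_j=k_0/C^j,\qquad\beta_j=k_j/\Lambda.$$
Let $L\ge1$ be least with $k_L\le\sigma/(16n)$. Using $d\ge\sigma/n$ when $L=1$, and minimality otherwise, we get
$$k_L\ge\frac{\sigma}{2\Lambda Cn}\ge\Lambda.\tag{4}$$
Thus $\beta_0,\dots,\beta_L$ are positive integers, and $L\le\lambda$.

*1) Units.* Each unit $U$ has an *anchor* $H_U$, which is a base graph, a territory $Z_U$, and a parameter $\theta_U$, which is a power of two. The units of level $0$ are the base graphs. For these, $H_U=Z_U=H$, and $\theta_H$ is the largest power of two not exceeding $|H|/d$.

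For $1\le j\le L$, apply Lemma 3 with $k=k_j$ to the anchors of the units of level $j-1$. Within each group, start with single units and repeatedly merge two parts having equal sums of $\theta$. This leaves at most $\lambda+1$ parts, whose sums are distinct powers of two.

Each part becomes a unit $P$ of level $j$, with its members as *children*. It inherits the territory of its group and the anchor of one child. Put
$$\theta_P=C^2\sum_{U\text{ child of }P}\theta_U=C^{2j}\sum_{H\text{ below }P}\theta_H.\tag{5}$$

We need the following property.

(∗) *If $|\partial S|<k_j$ and $S$ meets the anchor of a unit $P$ of level $j$, then $S$ meets every base graph below $P$.*

This is trivial at level $0$. At higher levels, (2) shows that $S\cap Z_P$ meets $H_P$. Also $\partial_{Z_P}(S\cap Z_P)\subseteq\partial S$. So $S$ meets the anchors of all children by item 3 of Lemma 3, and induction applies.

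*2) The top unit.* Apply item 4 of Lemma 3 at level $L$, together with (∗) and (3). The base graphs not below the root group contribute at most $8nk_L\le\sigma/2$ to $\sigma$. The largest part of the root group therefore has $\sum_H\theta_H\ge\sigma/(8d^2)$. Call it the *top unit*, write $\theta^*$ for its parameter, and keep only it and its descendants. Then
$$s:=\beta_L\theta^*=\frac{k_0^2}{\Lambda k_L}\sum_H\theta_H\ge\frac{\sigma}{32\Lambda^3k_L}\ge\frac n{2\Lambda^3}.\tag{6}$$

*3) Connectors and stores.* Let $U$ have level $j$. Let $W_U$ be the union of its children's anchors, or $H_U$ if $j=0$.

Lemma 4 applies to $W_U\subseteq Z_U\cup W_U$ with $k=k_j$. To see this, delete fewer than $k_j$ nodes. Each anchor stays connected. For $j\ge1$, a component of the remaining territory that meets one anchor meets them all, by item 3 of Lemma 3.

Lemma 5 applies to $Q=H_U\cap Z_U$ and $Z=Z_U$, with $k=k_j$ and $m=2\lambda R\theta_U$. For $j=0$, its hypothesis follows from (2), since $k_0m\le|H_U|/2$. For $j\ge1$, put $\sigma_U=d\sum_{H\text{ below }U}|H|$. By (4) and (5),
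$$k_jm\le\frac{2\lambda R\,\sigma_U}{\Lambda^2k_j}\le\min\Big\{\frac n2,\ \frac{\sigma_U}{8(\lambda+1)k_j}\Big\}.$$
A set $S$ as in Lemma 5 meets all the children's anchors and has $|\partial S|<(\lambda+1)k_j\le k_{j-1}$. By (∗), it meets every base graph below $U$. Either $|S|>n/2$ or (3) applies, and in both cases $|S|\ge k_jm$.

Both lemmas hold for all lengths $\ell$. By the minimax theorem, there are distributions on connectors and on stores for $U$ under which each node is included with probability $O(\lambda/k_j)$. By Markov's inequality, we may condition on the sets having size $O(\lambda n/k_j)$, at most doubling these probabilities. Sample independently a connector $T_{U,i}$ and a store $B_{U,i}$ for every unit $U$ and every $i$ modulo $\beta_j$.

A node lies in $Z_U\cup W_U$ for $O(\lambda^2)$ units per level. So the expected number of sampled sets meeting a given block is $O(R\lambda^4/\Lambda)\le1$. The probability that at least $\lambda$ of them meet it is at most $1/\lambda!=o(1/n)$. Fix an outcome in which no block meets more than $\lambda$ sampled sets.

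*4) Cells and tracks.* A store of $U$ meets at least $2\lambda\theta_U$ blocks. By Hall's theorem, we can choose $2\theta_U$ nodes from each store so that no block contains two chosen nodes. Call half the chosen nodes of each store *$x$-cells* and the others *$y$-cells*. Let $X$ and $Y$ be the sets of $x$-cells and $y$-cells of the top unit. Both have size $s$.

For a unit $P$ of level $j$, define *track* $(P,i)$ as the union of $T_{P,i}$, $B_{P,i}$, and the stores $B_{U,i'}$ of its children with $i'\equiv i\pmod{\beta_j}$. It contains $C$ stores of each child. It is connected, because every component of these stores meets $W_P$, which the connector dominates.

Every block meets at most $2\lambda$ tracks. Every track has diameter $O(\lambda n/k_L)$, and $\theta^*\le n/\beta_L$. By (4), these quantities are bounded by a number
$$\Gamma=\tilde O(n^2/\omega).$$

If instead $\omega<\lambda^{16}n$, use a single unit of level $0$ with one track. Its connector and store are both $\mathcal V$, and $s=\theta^*=\lfloor n/(2R)\rfloor$. Choose its cells in distinct blocks. Again we can take $\Gamma=n=\tilde O(n^2/\omega)$.

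### E. Running the hierarchy

We first allow ourselves to *clear* a node, that is, to set its value to zero. The last step removes this and restores all signals used as workspace.

*1) Local operations.* An *addition step* is a shear whose off-diagonal entries link nodes in equal or adjacent blocks. It has cost $\tilde O(1)$, as follows. The values inside all blocks can be permuted arbitrarily, in parallel, with $R^2$ rounds of swaps. Give each block a cyclic order and a distinct $\lambda$-bit label.

For each bit position and each $(i,i')\in\{1,\dots,R\}^2$, rotate every block by $i$ or $i'$ according to that bit. In one round, perform all outstanding additions whose source and target now occupy adjacent nodes, and then rotate back. This serves all pairs in adjacent blocks. Another $R^2$ arrangements serve the pairs within blocks. The additions commute, since no source is a target.

In a *relay step*, each residual block $z$ is given a linear form $f_z$ in source nodes of adjacent blocks. Target nodes in adjacent blocks, distinct from all sources, are increased by prescribed multiples of $f_z$. Choose a node $c_z\in z$. A relay step is then four addition steps:

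- Subtract the prescribed multiples of $c_z$ from the targets.
- Add $f_z$ to $c_z$.
- Add the prescribed multiples of $c_z$ to the targets.
- Subtract $f_z$ from $c_z$.

The value at $c_z$ is restored.

*2) Buses.* The blocks meeting a track form a connected graph. It contains a full block, since the track has at least $R$ nodes. Take a breadth-first tree rooted at a full block. The parent of each residual block is full.

Give each track an *$x$-bus* and a *$y$-bus*. A bus keeps an *up value* and a *down value* at every full block $z$ of the tree. One *tick* does the following.

- The up value at $z$ becomes the sum of the up values at the blocks whose nearest full ancestor is $z$, plus the contents of any cells being read in $z$ or its residual children.
- The down value at $z$ becomes the down value at its nearest full ancestor. At the root it becomes the up value.
- Cells in $z$ or its residual children may add the down value at $z$ to their contents.

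Each value occupies two nodes of its block, used alternately: the spare node is cleared and then receives the new value. This takes at most $16\lambda$ nodes per full block, leaving room for a cell. Values pass through residual blocks by relay steps. One tick of all buses therefore takes $O(\lambda)$ addition, relay and clearing steps.

A bus thus provides a *slot* for each integer $t$. In that slot, a chosen cell $c$ is read at tick $t-\delta_c$, and its value is available to each cell $c'$ on the track at tick $t+\delta'_{c'}$. The delays are fixed and are $O(\Gamma)$.

At level $0$, every $y$-cell of the unit lies in or next to each of the unit's connectors. It too can receive the down values of these buses with fixed delay, directly or through one relay step.

*3) The schedule.* Let $(P,i)$ be a track. In slot $t$, its $x$-bus reads the $x$-cell of $B_{P,i}$ numbered $t\bmod\theta_P$.

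If $P$ has level $0$, every $y$-cell of $P$ adds a multiple of this value to its content. Call each such addition a *coupling*. Every coupling has its own freely chosen coefficient.

Suppose $P$ has positive level. Each child $U$ has $C\theta_U$ $x$-cells on the track. The one numbered $t\bmod C\theta_U$ is cleared and receives the value of slot $t$. Note that $C\theta_U$ divides $\theta_P$.

By (5), the children have $\theta_P/C$ $y$-cells on the track in total. Number them by $0\le a<\theta_P/C$. Label the $y$-cells of $B_{P,i}$ by pairs $(a,r)$ with $0\le r<C$. In slots
$$t\equiv a+r\theta_P\pmod{C\theta_P},$$
the $y$-bus reads and clears child cell $a$ and adds its value to cell $(a,r)$. Its other slots are idle.

**Lemma 6 (All pairs meet).** *Run this periodic schedule over all integer times. Let $\xi$ be an $x$-cell and $\eta$ a $y$-cell of a unit $U$ of level $j$. There are integers $a$ and $e=O((j+1)\Gamma)$ with the following property. For every $t\equiv a\pmod{C\theta_U}$, some coupling multiplies a copy of the content of $\xi$ at tick $t$, and the product is added to $\eta$ at tick $t+e$.*

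*Proof.* At level $0$ this follows from the cyclic reading of the $x$-cells.

Now take cells $\xi',\eta'$ of a unit $P$ of positive level. The cell $\eta'$ is fed by one cell $\eta$ of one child $U$. Once every $\theta_P$ ticks, $\xi'$ is copied into a fixed cell $\xi$ of that child, and the copy stays there for $C\theta_U$ ticks.

By induction, each such interval contains a tick at which the copy starts toward a coupling whose product reaches $\eta$. These ticks form a residue class modulo $\theta_P$, and so do the arrival times. The cell $\eta$ is emptied every $\theta_P$ ticks, and every $C$th emptying goes to $\eta'$. This selects a residue class modulo $C\theta_P$. The delay is constant on that class and has grown by $O(\Gamma)$. □

Run the schedule for $O(\lambda\Gamma)$ ticks, enough for Lemma 6 to apply to every pair in $X\times Y$. Cells of $X$ are never changed, and cells of $Y$ are never cleared. Each coupling receives a copy of at most one cell of $X$, and its product reaches at most one cell of $Y$. Hence the coupling coefficients can produce any linear map from $X$ to $Y$.

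*4) Restoring the workspace.* Replace every clearing by multiplication by $\varepsilon$. Let $\mathbf x$ contain the values at all $x$-cells and $x$-bus nodes, and define $\mathbf y$ similarly. Only couplings link the two vectors. The schedule therefore acts as
$$(\mathbf x,\mathbf y)\mapsto(\Phi\mathbf x,\ \Psi\mathbf y+N\mathbf x)$$
and fixes all other nodes. The matrices $\Phi,\Psi$ do not depend on the coupling coefficients, and $N$ is linear in them.

The map from the coefficients to the submatrix $N[Y,X]$ depends polynomially on $\varepsilon$, and we have shown that it is onto at $\varepsilon=0$. It is therefore onto for all but finitely many $\varepsilon$. Fix such an $\varepsilon\ne0$.

Every step can now be inverted at the same cost. Applying $\Psi^{-1}$ before the schedule and $\Phi^{-1}$ after it gives the shear $\mathbf y\leftarrow\mathbf y+N\mathbf x$.

It remains to remove the other entries of $N$. Let $D_X$ and $D_Y$ be the diagonal matrices that change signs on $X$ and $Y$, respectively. Conjugating by them, and negating the coefficients where needed, four runs give the shear with matrix
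$$N-ND_X-D_YN+D_YND_X=(I-D_Y)N(I-D_X).$$
This equals $4N[Y,X]$ on $Y\times X$ and vanishes elsewhere. The total cost is $\tilde O(\Gamma)$. Together with (6), this proves Proposition 1 and completes the proof of Theorem 1. □

### F. The algorithm

*Proof of Theorem 2.* Suppose first that a feasible $w$ is given. The separators in Lemmas 2 and 3 are found by minimum cuts. The proofs of Lemmas 4 and 5 are polynomial-time procedures, with the random step repeated until it succeeds. Multiplicative weights [6], calling these procedures, computes the minimax distributions with a loss of a factor of two in the inclusion probabilities.

The cells come from bipartite matching. The paths in Lemma 1 come from maximum flow, using the least number of phases that works. The coupling coefficients solve a linear system of polynomial size. A maximal minor of this system is a nonzero polynomial in $\varepsilon$ of polynomial degree, so a suitable $\varepsilon$ is found among the first $n^{O(1)}$ positive integers.

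The construction uses (1) only for sets that it explicitly produces: singletons, the sets $S_r$ in Lemma 5, and the sets in item 4 of Lemma 3 at level $L$. Given an arbitrary $w\ge0$, it therefore either succeeds or returns a violated inequality (1).

For each $\omega_0=n,2n,4n,\dots$ up to $n^2$, use it as the separation procedure in the ellipsoid method [7] for the system consisting of (1), $w\ge0$ and $w(\mathcal V)\ge\omega_0$. If the system is feasible, the method cannot certify infeasibility, so the construction succeeds within polynomially many calls. Keep the largest successful $\omega_0$. It is $\Omega(\rho/\lambda)$, so the output has $\tilde O(1/h+n^2/\rho)$ factors. By Theorem 1, this is $\tilde O(K(G))$. □

## IV. A simple example

Take two cubic expanders, $G_1$ on $n-m$ nodes and $G_2$ on $m\le n/4$ nodes. Add a clique on $q$ nodes of $G_2$, and join the two expanders by a matching of $b\ge1$ edges. We claim that
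$$K(G)=\tilde\Theta\Big(\frac{n^2}{n+\min\{q^2,mb\}}\Big).\tag{7}$$

The cover by singletons gives $\rho=O(n+q^2)$. Using $G_2$ as one set gives $\rho=O(n+mb)$.

Conversely, let $S$ be admissible. If $S$ contains more than half of $G_2$, then $|\partial S|=\Omega(b)$. Indeed, either $S$ misses at least $b/2$ nodes of $G_2$ and expansion in $G_2$ applies, or it contains half the matching endpoints there, whose partners lie in $\partial S$ or expand in $G_1$. Such a set costs $\Omega(mb)$. Any other set containing $t\ge1$ clique nodes has boundary at least $\max\{\Omega(t),q-t\}$, and so costs $\Omega(tq)$.

Thus $\rho=\Theta(n+\min\{q^2,mb\})$. The same estimates give $1/h=\Theta(m/b)$, which is $O(n^2/\rho)$. This proves (7).

Now let $m=q=n^{3/4}$ and $b=n^{1/2}$, up to rounding. The diameter is $O(\log n)$, the cut bound is $\Theta(n^{1/4})$, and counting coefficients gives $\Theta(n^{1/2})$. The true value is $\tilde\Theta(n^{3/4})$. Without the clique it would be $\tilde\Theta(n)$.

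If we keep $q$ and $b$ but raise $m$ to $n/4$, the value drops to $\tilde\Theta(n^{1/2})$. The sparse nodes on the clique's side of the matching then serve as its cache.

## V. Conclusions and discussions

Theorem 1 also shows when counting coefficients is accurate. An admissible $S$ touches at most $(1+1/h)|S||\partial S|$ edges, so $\rho\ge h|\mathcal E|/3$. Hence $K(G)=\tilde\Theta(n^2/|\mathcal E|)$ whenever $1/h$ is polylogarithmic, however uneven the degrees are. On the other hand, the term $1/h$ cannot be dropped. A clique with a pendant path of length $n/4$ has $n^2/\rho=O(1)$ but $1/h=\Omega(n)$.

The power of the logarithm in our upper bound is large, and we do not know whether a constant factor is possible. The results concern exact arithmetic and give no bound on numerical conditioning. They describe the worst and the typical filter, and a particular filter can be much cheaper. Directed graphs remain open.

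The closest combinatorial problem is the acquaintance time of Benjamini, Shinkar and Tsur [8], in which agents swap along matchings until all pairs have met. Their bottleneck bound (Proposition 4.4) is a precursor of our cover bound. Their model can require $\Theta(n^{3/2})$ rounds, whereas filters, which can copy and add values, never need more than $\tilde O(n)$. The use of time windows in Subsection III-A follows Hong and Kung [9]. Vertex expansion appears as a lower bound for routing in [10].

Several tools are adapted from earlier work. The splitting in Lemma 2 goes back to Mader [11], and the uncrossing in Lemma 3 is similar to that in [12]. Lemma 4 is the spider argument of Klein and Ravi [13], in the fractional form of [14]. Packings of connected dominating sets were developed in [15], and the passage from lengths to packings follows [16]. Commutators and the use of occupied registers as workspace come from [17], [18]. The cover formula, the hierarchy that attains it, and its execution with one scalar per node are, to our knowledge, new.
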